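# THE COST OF ACCURATE CONJUGATE GRADIENT STEPS IN A SUBSPACE INTERIOR METHOD FOR BOUND-CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace interior trust region method of Branch, Coleman, and Li combines preconditioned conjugate gradients (PCG) with one reflection per step. We show that its worst-case local rate at nondegenerate minimizers degenerates as the PCG tolerance $\eta$ is tightened. For $0<a<1/2$ and small $\eta$ we construct a strictly convex quadratic problem, with Jacobi-preconditioned spectrum in $(a,3)$ and large multipliers, on which each iteration asymptotically removes only a fraction $O(\eta^{E(a)})$ of the objective gap, from an open set of starting points. The exponent is explicit, and $\sqrt a\,E(a)\to0.6627\ldots$ as $a\to0$. If the ray along the PCG step is also searched, this order is exactly the worst case.

Forcing terms that tend to zero need not give superlinear convergence either. Under explicit conditions on the minimizer, including a parity condition on eigenvalues, we find the exact linear rate from an open set of starting points. With a safeguarded step back from the boundary, the forcing terms needed to guarantee superlinear convergence on such problems are $\exp(-\Theta(\ln^2\|\hat g\|))$, where $\hat g$ is the scaled gradient.

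**Key words.** interior method, trust region method, inexact Newton step, conjugate gradients, residual polynomial, lower bound

**AMS subject classifications.** 65K05, 65F10, 90C30

## 1. Introduction

Branch, Coleman, and Li [1] proposed a subspace trust region interior reflective method (STIR) for large problems of the form

$$\min_{x\in\mathbb R^n}\{f(x):\ l\le x\le u\}.\tag{1.1}$$

In its iterative version, PCG runs on a scaled Newton system until the relative residual is below a forcing term $\eta_k$. Neither the bounds nor the trust region interrupt it. The result and the scaled gradient span a plane in which the quadratic model is minimized, and the step may then be reflected once.

With exact Newton steps, the underlying methods of Coleman and Li [2, 3] converge quadratically at nondegenerate minimizers. Section 4 of [1] asserts that sufficiently accurate inexact steps retain fast convergence, although the local theorem there assumes exact steps. Without constraints, the required accuracy is well understood: Dembo, Eisenstat, and Steihaug [4] show that a small constant tolerance gives a fast linear rate, and that $\eta_k\to0$ gives a superlinear rate. Our objective is to determine what replaces these two statements for STIR.

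The closest negative result we know is due to Heinkenschloss, Ulbrich, and Ulbrich [5]. They show that the Coleman–Li iteration can lose fast convergence at a *degenerate* solution, and they repair it with a new scaling and a projection; see also Kanzow and Klug [6]. Our minimizers are nondegenerate, and every Newton system is solved to the requested accuracy. Inexact reflective methods are also studied by Branch [7], to whom [1] credits the observation that PCG output has the angle property. This property keeps feasible stepsizes away from zero on each problem. We determine how small they can be.

The mechanism is as follows. A variable close to its correct bound contributes an eigenvalue near $1$ to the preconditioned matrix, but contributes almost nothing to the residual. The PCG residual polynomial $\pi$ therefore need not be small at $1$. If $\pi(1)<0$, all such variables reach their bounds after about a fraction $1/(1-\pi(1))$ of the step, and one reflection cannot clear two of them. The truncated step brings them still closer to their bounds, so the situation repeats.

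We obtain two sharp results. The first concerns a fixed problem (Theorems 4 and 6). Under explicit conditions, convergence from an open set of starting points is linear even for forcing terms smaller than every power of $\|\hat g_k\|$. With the Jacobi preconditioner, the conditions hold at *every* nondegenerate strong minimizer with exactly two free variables, coupled in the Hessian, and at least two active bounds. With a safeguarded step back, the threshold for superlinear convergence is $\exp(-\Theta(\ln^2\|\hat g_k\|))$.

The second concerns the worst case over problems, for a constant tolerance $\eta$ (Theorem 8). For $0<a<1/2$ define

$$E(a)=\max_{a<c<1}\ \frac{\ln\dfrac{\sqrt{1-a}+\sqrt{1-c}}{\sqrt a+\sqrt c}}{\operatorname{artanh}\sqrt{a/c}} .\tag{1.2}$$

With preconditioned spectrum in $(a,3)$, STIR can need on the order of $\eta^{-E(a)}$ iterations per digit of accuracy. For example, $E(0.01)\approx5.6$. If the ray along the PCG step is also searched, this order remains necessary and is always sufficient asymptotically, in every dimension.

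Two of our tools have clear precedents. Rebjock and Boumal [8] compare conjugate gradients with a reduced problem that omits eigenvalues of small weight, in order to prove fast convergence without constraints. Green functions are a standard means of bounding residual polynomials on the spectrum [9]. We use them to bound the polynomial at a point that PCG does not see, at the iteration where it stops.

The paper is organized as follows. Section 2 specifies the method, and section 3 describes its steps near a solution. Section 4 treats vanishing forcing terms, and section 5 treats constant ones. Section 6 contains concluding remarks. The theorems of section 4 are proved in the appendix. Arithmetic is exact throughout.

## 2. The STIR method

Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. For each $i$, consider the bound toward which $-g_i$ points (the lower bound if $g_i=0$). If it is finite, let $V_{ii}$ be its distance from $x_i$ and let $C_{ii}=|g_i|/V_{ii}$. Otherwise let $V_{ii}=1$ and $C_{ii}=0$. With these diagonal matrices, set

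$$D=V^{-1/2},\qquad \hat g=D^{-1}g,\qquad M=H+C,\qquad \psi(s)=g^Ts+\tfrac12s^TMs .$$

The Newton step is $s^N=-M^{-1}g$.

We work near a Kuhn–Tucker point $x_*$ whose active set $A$ and free set $F$ are both nonempty. After a translation and sign changes, $x_*=0$ and $x=(y,z)$, where $y=x_F$, $z=x_A$, and the active constraints are $z\ge0$. The following assumptions are in force throughout.

**(AS.1)** The Hessian is Lipschitz near $x_*$, the multipliers $\gamma=\nabla f(x_*)_A$ are positive, and $H_*=\nabla^2f(x_*)_{FF}$ is positive definite.

**(AS.2)** The preconditioner is $P=Q(x)+C$, where $Q$ is symmetric and Lipschitz near $x_*$, and $Q_*=Q(x_*)_{FF}$ is positive definite.

The Jacobi preconditioner is the case $Q=\operatorname{diag}(H)$. Running PCG on $Mw=-g$ with $P$ is equivalent to running it on the scaled system of [1] with $D^{-1}PD^{-1}$. Both $M$ and $P$ are positive definite near $x_*$, and there the method takes the form in Fig. 1.

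> 1. Run PCG on $Mw=-g$ from zero. Stop at the first iterate with $\|g+Mw\|_{P^{-1}}\le\eta_k\|g\|_{P^{-1}}$, where $0<\eta_k<1$.
> 2. Let $p$ minimize $\psi$ over $\operatorname{span}\{Vg,w\}$ subject to $\|Dp\|\le\Delta_k$.
> 3. Form the path that leaves $x$ with velocity $p$ and reverses a component of the velocity whenever that coordinate meets a bound. It ends at the $(r+1)$st contact, with simultaneous contacts counted separately.
> 4. Let $\tilde s$ minimize $\psi$ over this path and the ray along $-Vg$, within the bounds and the trust region.
> 5. Set $s=\theta_k\tilde s$, where $\theta_k\le1$, $1-\theta_k=O(\|\hat g\|)$, and $x+s$ is strictly feasible.
> 6. If $(f(x+s)-f(x)+\frac12s^TCs)/\psi(s)\ge3/4$, accept $s$ and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise proceed as in [1].
>
> **Fig. 1.** *One iteration of STIR near a minimizer.*

The implementation in [1] has $r=1$; we allow any fixed $r\ge0$. We write **STIR⁺** for the variant in which step 4 also searches the ray along $w$. The initial radius is bounded below by a fixed positive number, on which our neighborhoods may depend.

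The PCG routine of [1] also has a curvature test and a cap of $n/2$ iterations. The test is inactive near $x_*$ when its tolerance is small. The cap and the choice of residual norm do not affect our negative results, as explained at the end of section 5.

## 3. The conjugate gradient step near a solution

For strictly feasible $x$, put

$$\sigma=\max\{\|y\|,\|z\|_\infty^{1/2}\},\qquad \phi=f(x)-f(x_*),\qquad G=P^{-1}M,\qquad B=Q_*^{-1}H_* .$$

Unless stated otherwise, constants in $O(\cdot)$ and $\asymp$ may depend on the problem and the parameters of the method, but not on $x$. A superscript $+$ refers to the next iterate.

**Lemma 1.** *For small $\sigma$ we have $\|\hat g\|\asymp\sigma$,*

$$\phi=\tfrac12y^TH_*y+\gamma^Tz+O(\sigma^3)\asymp\sigma^2,\tag{3.1}$$

*and, for all vectors $d$,*

$$\|d\|_M^2\asymp\|d\|_P^2\asymp\|Dd\|^2\asymp\|d_F\|^2+\sum_{i\in A}d_i^2/z_i .\tag{3.2}$$

*From every start close enough to $x_*$, all steps pass the test in step 6, the iterates converge to $x_*$, and*

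$$\phi^+\le\phi+\psi(s)+O(\sigma^3),\qquad \phi^+\le e^{-c_0}\phi\tag{3.3}$$

*for a constant $c_0>0$. This remains true if further rays are searched in step 4.*

*Proof.* Near $x_*$ we have $V_A=\operatorname{diag}(z)$, and the diagonal entries of $V_F$ lie between positive constants. Also $g_F=H_*y+O(\sigma^2)$ and $g_A=\gamma+O(\sigma)$. This gives the estimate for $\hat g$, and Taylor's theorem gives (3.1). Moreover,

$$D^{-1}MD^{-1}=\operatorname{diag}\big(V_F^{1/2}H_*V_F^{1/2},\ \operatorname{diag}(\gamma)\big)+O(\sigma).$$

The same holds for $P$ with $Q_*$ in place of $H_*$, which proves (3.2).

For a small constant $\tau>0$, the step $-\tau Vg$ is feasible and has model value at most $-\tau\|\hat g\|^2/2$. By convexity, $\psi(s)\le-\theta_k\tau\|\hat g\|^2/2$. The identity

$$\psi(d)-\psi(s^N)=\tfrac12\|d-s^N\|_M^2\tag{3.4}$$

shows that $\psi(d)\le0$ implies $\|Dd\|=O(\sigma)$. In particular, the trust region is inactive. Finally,

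$$f(x+s)-f(x)+\tfrac12s^TCs=\psi(s)+O(\sigma^3).$$

The ratio in step 6 is thus $1+O(\sigma)$, and (3.3) follows because $C\succeq0$. By (3.1), the iterates stay near $x_*$ and converge to it. □

The $j$th PCG iterate is $w=(I-\pi_j(G))s^N$, where the *residual polynomial* $\pi_j$ has degree $j$ and $\pi_j(0)=1$. Its zeros are Ritz values of $G$. The next lemma describes the active components of $w$ relative to $z_i$, however small $z_i$ is.

**Lemma 2.** *As $\sigma\to0$, the eigenvalues of $G$ tend to those of $\operatorname{diag}(B,I)$. For every PCG iterate and every $i\in A$,*

$$s^N_F=-y+O(\sigma^2),\qquad s_i^N=-(1+O(\sigma))z_i,\tag{3.5}$$

$$w_F=-(I-\pi_j(B))y+O(\sigma^2),\qquad w_i=-(1-\pi_j(1)+O(\sigma))z_i .\tag{3.6}$$

*Proof.* Let $S=\operatorname{diag}(\sigma I,\operatorname{diag}(z))$ and $N=\operatorname{diag}(\sigma^{-1}I,\operatorname{diag}(g_A)^{-1})$. Since $z_i\le\sigma^2$,

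$$NMS=\operatorname{diag}(H_*,I)+O(\sigma),\qquad NPS=\operatorname{diag}(Q_*,I)+O(\sigma),$$

and $Ng=(H_*y/\sigma,\mathbf 1)+O(\sigma)$. Therefore

$$S^{-1}GS=\operatorname{diag}(B,I)+O(\sigma),\qquad S^{-1}s^N=-(y/\sigma,\mathbf 1)+O(\sigma).\tag{3.7}$$

This proves the eigenvalue statement and (3.5). The polynomial $\pi_j$ has at most $n$ zeros, all in a fixed compact subset of $(0,\infty)$. Its coefficients are therefore bounded, and (3.7) gives (3.6). □

## 4. Vanishing forcing terms

Let $\lambda_1,\dots,\lambda_m$ be the distinct eigenvalues of $B$, and define

$$\omega=-\prod_{i=1}^m\Big(1-\frac1{\lambda_i}\Big).$$

Thus $\omega>0$ exactly when no $\lambda_i$ equals $1$ and an *odd* number of them are less than $1$. In that case put

$$\rho=\frac{\omega}{1+\omega}\in(0,1).\tag{4.1}$$

We need an error direction along which the scaled gradient step does not beat the truncated Newton step.

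**Definition 3.** Let $\omega>0$. A unit vector $\xi\in\mathbb R^F$, with $q=H_*\xi$, is *admissible* if the following hold.

(i) The vector $\xi$ has a nonzero component in each eigenspace of $B$.

(ii) We have $q_j\ne0$ for each $j\in F$ with a finite bound, and $\bar Vq$ is not parallel to $\xi$. Here $\bar V$ is the limit of $V_F$ at $x_*$ determined by the signs of these $q_j$.

(iii) We have $\chi(\xi)<1-\rho^2$, where

$$\chi(\xi)=\max_{0\le\tau\le1/\|\gamma\|_\infty}\frac{2\tau q^T\bar Vq-\tau^2q^T\bar VH_*\bar Vq}{\xi^TH_*\xi}.$$

Admissible vectors form an open subset of the sphere. If $H_*$ is not diagonal, then (i) and (ii) hold on a dense set, because none of the finitely many matrices $\bar VH_*$ is a multiple of $I$. Condition (iii) can be checked with the bounds

$$\chi(\xi)\le\frac{2\|\bar V\|\,\|H_*\|}{\|\gamma\|_\infty},\qquad
\chi(\xi)\le\frac{(q^T\bar Vq)^2}{(q^T\bar VH_*\bar Vq)(q^TH_*^{-1}q)} .\tag{4.2}$$

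In particular, (iii) holds whenever one multiplier is large enough.

Consider PCG on the *reduced system* $H_*d=-H_*\xi$ with preconditioner $Q_*$. By (i), it terminates after exactly $m$ steps. Let $\eta_*(\xi)>0$ be the least relative residual, in the $Q_*^{-1}$-norm, among steps $0,\dots,m-1$.

**Theorem 4.** *Assume that $|A|>r$, that $\omega>0$, and that $\bar\xi$ is admissible. Let $\eta_k\le\bar\eta<\eta_*(\bar\xi)$, and assume that either*

(a) *$\eta_k$ is bounded below by a fixed positive number, or*

(b) *the eigenvalues of $B$ are simple and $\eta_k\ge\exp(-c_1\ln^2\|\hat g_k\|)$, with a fixed $0<c_1<1/(4\ln(1/\rho))$.*

*Then there is an open set of strictly feasible starting points, with $x_*$ in its closure, from which STIR and STIR⁺ converge to $x_*$ and satisfy*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=\rho,\qquad\lim_{k\to\infty}\frac{\phi_{k+1}}{\phi_k}=\rho^2 .$$

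The proof is in the appendix. At these starting points the active variables are much more accurate than the free ones, as in a warm start with the correct active set. Case (b) covers $\eta_k=\|\hat g_k\|^\alpha$ for every $\alpha>0$.

**Corollary 5.** *Let $r=1$ and use the Jacobi preconditioner. Suppose that $|A|\ge2$, that $|F|=2$, and that $H_*=(h_{ij})$ has $h_{12}\ne0$. Then $B$ has simple eigenvalues, $\omega>0$, and admissible vectors exist. Theorem 4 applies with*

$$\rho=\frac{h_{12}^2}{h_{11}h_{22}} .$$

*Proof.* With this value of $\rho$, the eigenvalues of $B$ are $1\pm\sqrt\rho$. Hence $\omega=\rho/(1-\rho)$, in agreement with (4.1). As the direction of $q$ approaches a coordinate axis, the second bound in (4.2) tends to $1-\rho<1-\rho^2$. □

The next theorem shows that the squared logarithm in Theorem 4(b) is the right order. It also gives an inexpensive way to avoid so strict a tolerance.

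**Theorem 6.** *Let STIR or STIR⁺ start close enough to $x_*$. Then $\phi_{k+1}/\phi_k\to0$ in each of the following cases.*

(a) *At every iteration, $1-\theta_k$ is at least a fixed positive multiple of $\|\hat g_k\|^2$, and $\eta_k\le\exp(-c_2\ln^2\|\hat g_k\|)$ with $c_2=3/c_0$.*

(b) *We have $\eta_k\to0$, and step 4 also searches the ray along $w^J=w-\operatorname{diag}(M)^{-1}(g+Mw)$.*

The proof is in the appendix. The safeguard in (a) steps back at every iteration, whereas [1] does so only on the boundary. Theorem 4 allows either rule, so both sides of the threshold apply to the same algorithm.

## 5. The cost of a tight tolerance

By (3.6), the feasible fraction of a PCG step is governed by $\pi_j(1)$. We now bound this quantity independently of the dimension.

For $0<a<1/2$ and $a<c<1$, put

$$\alpha=\sqrt{\frac ac},\qquad\beta=\sqrt{\frac{1-a}{1-c}},\qquad\Gamma_0=2\operatorname{artanh}\alpha,\qquad\Gamma_1=2\operatorname{artanh}\frac1\beta .$$

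Direct calculation gives

$$\cosh\Gamma_0=\frac{c+a}{c-a},\qquad\cosh\Gamma_1=\frac{2-a-c}{c-a},\qquad\Gamma_1-\Gamma_0=2\ln\frac{\sqrt{1-a}+\sqrt{1-c}}{\sqrt a+\sqrt c}.\tag{5.1}$$

The quotient in (1.2) is therefore $\Gamma_1/\Gamma_0-1$. It tends to $0$ as $c\downarrow a$, tends to $-1$ as $c\uparrow1$, and is positive for $c<1-a$. Hence its maximum $E(a)$ is attained and positive.

The quotient is also at most $\sqrt{c/a}\,\operatorname{arcsech}\sqrt c$, and is asymptotic to this expression for fixed $c$ as $a\to0$. Consequently,

$$\lim_{a\to0}\sqrt a\,E(a)=\max_{t>0}\frac t{\cosh t}=0.6627\ldots .$$

We use Boole's identity [10]: for real $\vartheta_i$ and positive $d_i$ and $t$, the set of real $\zeta$ with $|\sum_id_i/(\vartheta_i-\zeta)|>t$ has length $2\sum_id_i/t$.

**Lemma 7.** *Let $0<a<1/2$, $b\ge1$, and $0<\eta<1$. Apply step 1 of Fig. 1, with tolerance $\eta$, to any positive definite system whose preconditioned spectrum lies in $[a,b]$. The final residual polynomial $\pi$ satisfies*

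$$|\pi(1)|\le K_a\,(b/\eta)^{E(a)},$$

*where $K_a$ depends only on $a$.*

*Proof.* We may assume that $\pi(1)\neq0$ and that PCG stops at step $j\ge1$. Let $T_j$ be its Lanczos matrix, with eigenvalues $\vartheta_i\in[a,b]$ and off-diagonal entries $\nu_1,\dots,\nu_{j-1}>0$. By the Lanczos form of conjugate gradients [11], $\pi(\zeta)=\det(T_j-\zeta I)/\det T_j$, and the relative residual at step $j-1$ is $\nu_1\cdots\nu_{j-1}/\det T_{j-1}$. This residual exceeds $\eta$. Define

$$R(\zeta)=e_j^T(T_j-\zeta I)^{-1}e_1=\pm\frac{\nu_1\cdots\nu_{j-1}}{\det(T_j-\zeta I)},\qquad U=-\ln|R| .$$

Since $\det T_j/\det T_{j-1}=1/(T_j^{-1})_{jj}\le b$, we have

$$U(0)\le\ln(b/\eta),\qquad\ln|\pi(1)|=U(1)-U(0).\tag{5.2}$$

The spectral theorem gives $R(\zeta)=\sum_id_i/(\vartheta_i-\zeta)$ with $\sum_i|d_i|\le1$. Applying Boole's identity separately to the positive and negative $d_i$ yields

$$\operatorname{length}\{\zeta\in\mathbb R:\ |R(\zeta)|>t\}\le4/t .\tag{5.3}$$

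*Choice of $c$.* Put $\kappa=\beta/\alpha>1$. By (5.1), the quantity $\Gamma_1-\kappa\Gamma_0$ tends to $\ln((1-a)/a)>0$ as $c\downarrow a$. It tends to $-\infty$ as $c\uparrow1$. Fix $c$, depending only on $a$, such that

$$\Gamma_1=\kappa\Gamma_0 .\tag{5.4}$$

Then $0<\kappa-1\le E(a)$. By (5.2), it suffices to bound $U(1)-\kappa U(0)$ above by a constant depending only on $a$.

*Decomposition of $U$.* The function $W(\zeta)=\sqrt{(\zeta-a)/(\zeta-c)}$ maps the Riemann sphere minus $[a,c]$ conformally onto the right half-plane. It sends $0,\infty,1$ to $\alpha,1,\beta$, respectively. For real $v'>0$ let $\Gamma(v,v')=\ln|(v+v')/(v-v')|$, so that $\Gamma(\alpha,1)=\Gamma_0$ and $\Gamma(\beta,1)=\Gamma_1$. With $v=W(\zeta)$, define $h$ by

$$U(\zeta)=h(v)+j\,\Gamma(v,1)-\sum_{\vartheta_i>c}\Gamma(v,W(\vartheta_i)).\tag{5.5}$$

We estimate the contribution of each term to $U(1)-\kappa U(0)$. The term $j\Gamma(v,1)$ contributes zero by (5.4).

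*The sum.* Let $v'=W(\vartheta_i)$. Then $v'>1$, and $v'\ne\beta$ because $\pi(1)\ne0$. If $v'<\beta$, monotonicity and (5.4) give

$$\Gamma(\beta,v')\ge\Gamma(\beta,1)=\kappa\Gamma(\alpha,1)\ge\kappa\Gamma(\alpha,v').$$

If $v'>\beta$, convexity of $\operatorname{artanh}$ gives

$$\Gamma(\beta,v')=2\operatorname{artanh}(\kappa\alpha/v')\ge2\kappa\operatorname{artanh}(\alpha/v')=\kappa\Gamma(\alpha,v').$$

The last term of (5.5) therefore makes a nonpositive contribution.

*The harmonic part.* The function $h$ is the logarithm of the modulus of a rational function of $v$ with no zeros or poles in the open half-plane. It is thus the Poisson integral of its boundary values, which are the values of $U$ on $[a,c]$. The Poisson kernel $\mathcal P_v(t)$ at a real point $v>0$ is an absolute constant times $v/(v^2+t^2)$, so $\mathcal P_\beta\le\kappa\mathcal P_\alpha$. Writing $\zeta(v)$ for the inverse of $W$, we obtain

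$$h(\beta)-\kappa h(\alpha)\le\kappa\int_{\mathbb R}\max\{0,\ln|R(\zeta(\mathrm it))|\}\,\mathcal P_\alpha(t)\,dt .$$

Under the substitution $t^2=(\zeta-a)/(c-\zeta)$, the measure $\mathcal P_\alpha\,dt$ has density $O(((\zeta-a)(c-\zeta))^{-1/2})$ on $[a,c]$. It therefore gives mass $O(\sqrt\ell)$ to any set of length $\ell$. By (5.3), the integral is $O(\int_1^\infty t^{-3/2}dt)=O(1)$. All these constants depend only on $a$. □

We now show that the bound is attained, up to a constant factor, along entire runs of the method.

**Theorem 8.** *Fix $0<a<1/2$ and $r\ge0$, and let $\eta_k=\eta\in(0,1)$.*

(a) *For every sufficiently small $\eta$ there is a strictly convex quadratic problem with $r+O(\ln(1/\eta))$ variables that satisfies (AS.1) and has the following properties. With the Jacobi preconditioner, the spectrum of $P^{-1}M$ lies in $(a,3)$ at every strictly feasible point. From a nonempty open set of starting points, STIR and STIR⁺ satisfy*

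$$\lim_{k\to\infty}\Big(1-\frac{\phi_{k+1}}{\phi_k}\Big)\le K_a'\,\eta^{E(a)} .$$

*The constants here depend only on $a$.*

(b) *Let $b>1$. For every problem and preconditioner satisfying (AS.1) and (AS.2), with the spectrum of $B$ in $(a,b)$, and every start close enough to $x_*$, STIR⁺ satisfies*

$$\liminf_{k\to\infty}\Big(1-\frac{\phi_{k+1}}{\phi_k}\Big)\ge\frac a{2b}\cdot\frac1{2+K_a(b/\eta)^{E(a)}} .$$

*Proof.* (a) Let $c$ attain the maximum in (1.2). Let $T_j$ now denote the symmetric tridiagonal Toeplitz matrix of order $j$ with diagonal entries $\mu=(a+c)/2$ and off-diagonal entries $\nu=(c-a)/4$. Its spectrum lies in $(a,c)$. The three-term recurrence for determinants and (5.1) give

$$\det T_j=\nu^j\frac{\sinh((j+1)\Gamma_0)}{\sinh\Gamma_0},\qquad\det(I-T_j)=\nu^j\frac{\sinh((j+1)\Gamma_1)}{\sinh\Gamma_1}.\tag{5.6}$$

Let $m\ge2$ be the largest even integer with $\sinh\Gamma_0/\sinh(m\Gamma_0)\ge2\eta$. It exists for small $\eta$, and $e^{m\Gamma_0}\asymp1/\eta$.

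Obtain $J$ from $T_m$ by replacing the last diagonal entry with $\tau\in[\mu,2]$. Its eigenvalues $\lambda_1<\dots<\lambda_m$ exceed $a$. Interlacing and Weyl's inequality give

$$\lambda_i\le\lambda_i(T_{m-1})<c\quad(i<m),\qquad\tau\le\lambda_m<\tau+\tfrac12 .$$

The matrix $J\oplus\lambda_mI_{m-2}$ has order $2m-2$ and trace $(m-1)\mu+\tau+(m-2)\lambda_m$. The trace is below the order at $\tau=\mu$ and above it at $\tau=2$. Choose $\tau$ to make them equal. Since $\tau\le\lambda_m$, this forces $\lambda_m\ge2-\mu>1$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal [12]. Hence there is an orthogonal $Y$ such that $H_*=Y^T(J\oplus\lambda_mI_{m-2})Y$ has unit diagonal. Consider

$$\min\Big\{\tfrac12y^TH_*y+\bar\gamma\sum_{i=1}^{r+1}z_i+\tfrac12\|z\|^2:\ z\ge0\Big\},\tag{5.7}$$

with $\bar\gamma>0$ chosen below. For the Jacobi preconditioner, $B=H_*$ and $P^{-1}M=H_*\oplus I$ everywhere. This matrix has spectrum in $(a,5/2)$.

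Exactly $m-1$ distinct eigenvalues of $B$ are below $1$, and $m-1$ is odd. By interlacing and (5.6),

$$\omega=\Big(1-\frac1{\lambda_m}\Big)\prod_{i<m}\Big(\frac1{\lambda_i}-1\Big)\ge\frac{1-\mu}{2-\mu}\cdot\frac{\det(I-T_{m-1})}{\det T_{m-1}}\asymp e^{m(\Gamma_1-\Gamma_0)}\asymp\eta^{-E(a)},$$

with constants depending only on $a$.

Set $\bar\gamma=5(1+\omega)$, and let $\bar\xi$ be the unit vector along $H_*^{-1}Y^Te_1$. Every eigenvector of $J$ has a nonzero first entry, so condition (i) of Definition 3 holds. Condition (ii) holds because the free variables have no bounds, $\bar V=I$, and $\bar\xi$ is not an eigenvector. Condition (iii) follows from (4.2), since $\chi(\bar\xi)\le5/\bar\gamma=1-\rho<1-\rho^2$.

The Lanczos matrix of the reduced system is $J$. Its relative residuals are $\nu^j/\det T_j$ for $j<m$, so $\eta_*(\bar\xi)\ge2\eta$. Theorem 4(a) now applies, and the limit in question is $1-\rho^2\le2/(1+\omega)$.

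(b) By Lemma 2, the spectrum of $G$ lies in $[a,b]$ near $x_*$. Put $t=1/(2+K_a(b/\eta)^{E(a)})$. By (3.6) and Lemma 7, the step $tw$ is feasible for small $\sigma$. Convexity then gives $\psi(s)\le\theta_kt\,\psi(w)$.

The PCG iterate minimizes $\psi$ over a subspace containing $-P^{-1}g/b$. Hence

$$-\psi(w)\ge\frac1{2b}g^TP^{-1}g\ge\frac a{2b}g^TM^{-1}g .$$

By (3.5) and (3.1),

$$g^TM^{-1}g=y^TH_*y+\gamma^Tz+O(\sigma^3)\ge\phi-O(\sigma^3).$$

Substitute these bounds in the first inequality of (3.3), divide by $\phi\asymp\sigma^2$, and use $\theta_k\to1$. □

Part (b) also applies to the problem (5.7) built for $\eta$ when it is solved with tolerance $1/2$. Near its solution, STIR⁺ thus needs asymptotically $O(1)$ iterations per digit with tolerance $1/2$. With the tighter tolerance $\eta$ it needs $\Theta(\eta^{-E(a)})$, from the starting points in (a).

The restriction $a<1/2$ is essential. If the spectrum of $B$ lies above $1/2$, then near $x_*$ every factor $1-1/\vartheta_i$ of $\pi(1)$ has modulus at most $1$. The proof of (b) then gives a bound independent of $\eta$.

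The large multiplier in (5.7) keeps the unpreconditioned step along $-Vg$ short. It has no effect on the preconditioned spectrum.

Finally, we return to the stopping rules of [1]. Their relative residuals differ from ours by bounded factors near $x_*$, by (3.2). Theorem 6 therefore holds for them, and so does Theorem 4 after $\bar\eta$ is reduced by a constant factor. In (5.7), the scaled preconditioner is $I$ on the free block and at least $I$ on the active block. All these relative residuals then have the same reduced limits in the proof of Lemma 9 below, so Theorem 8(a) is unchanged. That proof also shows that PCG stops after $m$ steps. The cap of $n/2$ steps is thus irrelevant once $n\ge2m$, which holds in Corollary 5 and, for $r\ge1$, in (5.7).

## 6. Conclusion

A small scaled residual does not ensure that most of an inexact Newton step is feasible, even at a nondegenerate minimizer. With a bounded number of reflections and a safeguarded step back, guaranteeing superlinear convergence can require forcing terms $\exp(-\Theta(\ln^2\|\hat g_k\|))$. With a small constant tolerance and preconditioned spectrum in $(a,3)$, where $a<1/2$, the worst asymptotic cost per digit of STIR⁺ is $\Theta(\eta^{-E(a)})$. That of STIR is at least this large.

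These results are consistent with the global convergence theory of [1]. They do not apply when every active variable may be reflected, and they do not say how often practical runs enter the sets constructed here. Theorem 6(b) shows that one extra search direction restores superlinear convergence for all forcing terms that tend to zero.

## Appendix A

We first analyze one iteration in the setting of Theorem 4. For $y\neq0$ put

$$\xi=y/\|y\|,\qquad\delta=\|z\|_\infty^{1/2}/\|y\|,\qquad\varepsilon=\|y\|+\delta .$$

If $\varepsilon<1$, then $\sigma=\|y\|$.

**Lemma 9.** *Let $|A|>r$ and $\omega>0$, let $\bar\xi$ be admissible, and let $\bar\eta<\eta_*(\bar\xi)$. There are a neighborhood $\mathcal N$ of $\bar\xi$ in the sphere and a constant $K$ with the following property. If $\xi\in\mathcal N$, $\varepsilon$ is sufficiently small, and $K\varepsilon\le\eta_k\le\bar\eta$, then an iteration of STIR or STIR⁺ gives*

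$$y^+=\rho y+O(\varepsilon\sigma),\qquad z_i^+=O(\varepsilon)z_i\quad(i\in A).\tag{A.1}$$

*If the eigenvalues of $B$ are simple, it suffices that $K\delta\le\eta_k\le\bar\eta$.*

*Proof.* Choose $\mathcal N$ compact, consisting of admissible vectors with the same $\bar V$ and with $\eta_*(\xi)>\bar\eta$. All estimates below are uniform on $\mathcal N$.

*The PCG step.* Define the moments $\mu_l=\sigma^{-2}g^TG^lP^{-1}g$. With $S$ as in Lemma 2, we have $\sigma^{-2}Sg=(H_*\xi+O(\sigma),\,O(\delta^2))$. Since $P^{-1}g=-Gs^N$, (3.7) gives

$$\mu_l=\xi^TH_*B^{l+1}\xi+O(\varepsilon),\qquad0\le l\le2m .$$

The leading terms are the moments of the reduced system.

Write $\pi_j(\lambda)=\sum_{l=0}^ja_l\lambda^l$ with $a_0=1$. The orthogonality conditions of PCG are

$$\sum_{l=1}^ja_l\mu_{i+l}=-\mu_i,\qquad0\le i<j .$$

Up to $O(\varepsilon)$, the matrix of this system is the Gram matrix of $B\xi,\dots,B^j\xi$ in the $H_*$ inner product. By condition (i), it is uniformly positive definite for $j\le m$. Hence $\pi_j$ differs by $O(\varepsilon)$ from the residual polynomial of the reduced system. The squared relative residuals $\sum_{i,l}a_ia_l\mu_{i+l}/\mu_0$ of the two systems also differ by $O(\varepsilon)$. For small $\varepsilon$, PCG therefore does not stop before step $m$.

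At step $m$, the reduced polynomial is $\prod_i(1-\lambda/\lambda_i)$. By (3.6), the $m$th iterate satisfies

$$w_F=-y+O(\varepsilon\sigma),\qquad w_i=-(1+\omega+O(\varepsilon))z_i\quad(i\in A).\tag{A.2}$$

By (3.2) and (3.5), $\|w-s^N\|_M=O(\varepsilon\sigma)$. The relative residual is comparable to $\|w-s^N\|_M/\sigma$. Thus PCG stops at step $m$ if $\eta_k\ge K\varepsilon$ and $K$ is large.

Now suppose that the eigenvalues are simple, so $m=|F|$. The $m$th Krylov space is spanned by $G^ls^N$ for $1\le l\le m$. By (3.7), the free parts of these vectors are $-\sigma(B^l\xi+O(\sigma))$, and they form a uniformly well-conditioned basis of $\mathbb R^F$. Their active components are $O(z_i)$. Some combination $d$ with bounded coefficients therefore has $d_F=s_F^N$ and $d_i=O(z_i)$. The minimizing property of PCG and (3.2) give

$$\|w-s^N\|_M\le\|d-s^N\|_M=O(\delta\sigma).$$

So $\eta_k\ge K\delta$ suffices in this case.

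*The subspace step.* The trust region is inactive, so $p$ is the $M$-orthogonal projection of $s^N$ onto $\operatorname{span}\{w,Vg\}$. Hence $\|p-w\|_M\le\|s^N-w\|_M=O(\varepsilon\sigma)$.

Write $p-w=b_1w+b_2Vg$. By condition (ii), the vectors $w_F/\sigma=-\xi+O(\varepsilon)$ and $(Vg)_F/\sigma=\bar VH_*\xi+O(\sigma)$ are uniformly independent. It follows that $b_1,b_2=O(\varepsilon)$. Since $(Vg)_i=O(z_i)$ for $i\in A$, the vector $p$ also satisfies (A.2).

*The search.* Parametrize the reflected path by time $t$. By (A.2), every active coordinate reaches zero at time

$$\frac1{1+\omega}+O(\varepsilon)=1-\rho+O(\varepsilon).$$

No other contact occurs for $t\le1$. Since $|A|>r$, the path ends at a time $t_e=1-\rho+O(\varepsilon)$.

On the path, the free displacement is $tp_F$ and the active displacements are $O(z_i)$. The model value is therefore

$$-(t-t^2/2)\,y^TH_*y+O(\varepsilon\sigma^2).$$

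The derivative of $t-t^2/2$ is at least $\rho/2$ on $[0,t_e]$. Every minimizer on the path thus has $t=1-\rho+O(\varepsilon)$, and its value is

$$-\tfrac12(1-\rho^2)\,y^TH_*y+O(\varepsilon\sigma^2).$$

The same conclusions hold on the feasible part of the ray along $w$.

On the ray $-\tau Vg$, feasibility requires $\tau\le1/\|\gamma\|_\infty+O(\sigma)$. The model value there is at least $-\frac12\chi(\xi)\,y^TH_*y-O(\varepsilon\sigma^2)$. By condition (iii), this ray is not selected.

The selected point consequently has

$$y+\tilde s_F=\rho y+O(\varepsilon\sigma),\qquad z_i+\tilde s_i=|z_i+td_i|=O(\varepsilon)z_i,$$

where $d$ is $p$ or $w$. Multiplying $\tilde s$ by $\theta_k=1-O(\sigma)$ preserves both estimates, and the step is accepted by Lemma 1. □

*Proof of Theorem 4.* Fix $\rho'\in(\rho,1)$. Whenever Lemma 9 applies and $\varepsilon_k$ is small, (A.1) gives

$$\sigma_{k+1}=(\rho+O(\varepsilon_k))\sigma_k,\qquad\delta_{k+1}=O(\varepsilon_k^{1/2})\delta_k,\qquad\|\xi_{k+1}-\xi_k\|=O(\varepsilon_k).\tag{A.3}$$

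In particular, $\varepsilon_{k+1}\le\rho'\varepsilon_k$, and the total movement of $\xi_k$ is $O(\varepsilon_0)$.

In case (a), take all strictly feasible starts with $\xi_0$ in a small open neighborhood of $\bar\xi$ and $\varepsilon_0$ below a small constant. By induction, $\xi_k\in\mathcal N$ and $K\varepsilon_k\le\eta_k$ for all $k$.

In case (b), put $\ell=\ln(1/\rho)$ and $L_k=\ln(1/\sigma_k)$, and choose $c'$ with $c_1<c'<1/(4\ell)$. Require in addition that

$$\delta_k<\exp(-c'L_k^2)\tag{A.4}$$

hold at $k=0$. Suppose that it holds at $k$, with $L_k$ large. Then $\varepsilon_k\le2\sigma_k$. Also $K\delta_k\le\eta_k$, because $\ln(1/\|\hat g_k\|)=L_k+O(1)$ and $c'>c_1$. So Lemma 9 applies, and (A.3) gives

$$c'L_{k+1}^2=c'L_k^2+2c'\ell L_k+O(1),\qquad\ln(1/\delta_{k+1})\ge c'L_k^2+\tfrac12L_k-O(1).$$

Since $2c'\ell<1/2$, (A.4) holds at $k+1$, provided $L_0$ was chosen large enough.

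In both cases the set of starts is open and has $x_*$ in its closure. Along each run, (A.1) holds with $\varepsilon_k\to0$. Moreover, $\|x_k\|/\|y_k\|\to1$ and $\phi_k/(\frac12y_k^TH_*y_k)\to1$. Both limits follow. □

*Proof of Theorem 6.* Suppose first that, for all large $k$, step 4 searches a direction $d$ with

$$\|d-s^N\|_M=O(\eta_k\sigma),\qquad d_i=-(1+O(\sigma))z_i\quad(i\in A).\tag{A.5}$$

Then $td$ is feasible for some $t=1-O(\sigma)$. By (3.4), the point $\tilde s$ is at least as close to $s^N$ in the $M$-norm as $td$ is. Hence $\|s-s^N\|_M=O((\eta_k+\sigma)\sigma)$. By (3.2) and (3.5),

$$y^+=O((\eta_k+\sigma)\sigma),\qquad z^+=O((\eta_k+\sigma)\sigma^2).$$

Thus $\phi^+=O(\eta_k+\sigma)\phi$ by (3.1). It remains to verify (A.5) in each case.

(a) Take $d=p$. We have $\|p-s^N\|_M\le\|w-s^N\|_M=O(\eta_k\sigma)$, and so $|p_i-s_i^N|=O(\eta_k\sigma\sqrt{z_i})$. By (3.5), condition (A.5) holds once $\eta_k^2\le\min_iz_{k,i}$.

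Put $\Lambda_k=\ln(1/\phi_k)$. By (3.3), this sequence increases and $k\le\Lambda_k/c_0$, since we may assume $\phi_0\le1$. Feasibility of $\tilde s$ gives $z_{k+1,i}\ge(1-\theta_k)z_{k,i}$. The safeguard and $\phi_k\asymp\|\hat g_k\|^2$ then imply

$$\ln\frac1{z_{k,i}}\le\ln\frac1{z_{0,i}}+k(\Lambda_k+O(1))\le\frac{4+o(1)}{c_0}\ln^2\|\hat g_k\| .$$

Since $\ln(1/\eta_k^2)\ge(6/c_0)\ln^2\|\hat g_k\|$, the required inequality holds for all large $k$.

(b) Take $d=w^J$. The diagonal entries of $D^{-1}MD^{-1}$ are bounded away from zero. Therefore

$$\|D(w^J-w)\|=O(\|D^{-1}(g+Mw)\|)=O(\eta_k\sigma),$$

which gives the first part of (A.5). Since $\|w\|=O(\sigma)$, for $i\in A$ we have

$$w_i^J=-\frac{g_i+\sum_{j\ne i}H_{ij}w_j}{H_{ii}+g_i/z_i}=-(1+O(\sigma))z_i .$$

This is the second part. □
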